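\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eT}{\varepsilon_{\mathrm T}}
\newcommand{\eU}{\varepsilon_{\mathrm U}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\bB}{\mathbf B}
\newcommand{\bd}{\mathbf d}
\newcommand{\nn}{\mathrm n}

\title{Affordable Noise Level of Multivariable Disturbance Observers \\
and Its Order-Optimality among Causal Controllers \\ for Plants with Many Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disturbance observer (DOB) recovers a nominal trajectory as long as the measurement noise stays below an affordable level. This paper asks whether a nonlinear or adaptive controller could afford more noise when the input gain is an unknown matrix. We consider $p$ coupled integrator chains of length $\nu\geq2$ that start at rest, with disturbance and noise bounded in the Euclidean norm. The gain is constant and is confined by a resolvent bound to a connected complex region that avoids a sector around the negative real axis. The answer is governed by one conformal invariant $\gamma$ of this region. If $p\geq1/\gamma$, the largest noise under which any deterministic causal controller keeps the error below a small $\varepsilon$ is of order $\gamma^{\nu-1}\varepsilon^\nu$. A linear DOB with the same Q-filter in every channel attains it, up to a factor independent of $p$ and $\gamma$. The proof converts every successful controller into an algorithm for linear equations, and builds the Q-filter from the Riemann map of the region. For fewer channels the level is determined up to powers of the logarithm of the gain ratio. The optimal order in steady state is also obtained, for specifications that are uniform in $p$.
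\end{abstract}

\section{Introduction}

The Q-filter-based disturbance observer (DOB) \cite{overview} is an inner loop that makes an uncertain plant behave like its nominal model. Without noise, the nominal trajectory is recovered as accurately as desired by reducing the time constant $\tau$ of the Q-filter. High-gain designs of this kind extend to multivariable plants, provided that the unknown input gain matrix satisfies a sector or norm condition \cite{back,wang}.

Measurement noise puts a floor under $\tau$. For single-input plants, Kim and Shim \cite{kim} derived an \textit{affordable noise level} below which an interval of $\tau$ guarantees given transient and steady state bounds. Their level is only sufficient. It is of order $\varepsilon^{\nu+1}$ for accuracy $\varepsilon$ and relative degree $\nu$, and gain uncertainty enters it through Lyapunov matrices that depend on the unknown gain. Other studies change the DOB structure \cite{jo} or optimize $\tau$ for a given filter shape \cite{kimchen}. These results do not tell how much of the limitation belongs to DOB and how much belongs to the plant.

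There is a reason to suspect DOB. A fixed loop must be fast enough for the smallest gain, so it amplifies noise at the largest gain. This is Horowitz's cost of feedback \cite{horowitz}, and adaptation is the classical way to avoid it \cite{soas}: a controller can probe the plant, identify a constant gain, and cancel it.

In this paper, we show that \textit{for plants with many channels, no such strategy improves on DOB by more than a constant factor}. We study $p$ coupled chains of length $\nu\geq2$, starting at rest, whose constant gain matrix is described by a complex region $\Omega$ (Assumption 1). A number $\gamma\in(0,1)$ is attached to $\Omega$. It is about $2/\sqrt\kappa$ for symmetric gains with eigenvalues in $[1/\kappa,1]$, such as inverse inertia matrices, and about $2/\kappa$ for a norm ball of gains with the same range. Let $d_0$ bound the disturbance and the nominal signals, and let $\varepsilon\leq d_0$. If $p\geq1/\gamma$, the affordable noise level over all deterministic causal controllers is
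\[
\mu^\ast\asymp\varepsilon^\nu(\gamma/d_0)^{\nu-1},
\]
and a decentralized linear DOB attains it. If $p<1/\gamma$, the same formula holds with $1/p$ in place of $\gamma$, up to powers of $\ln(2\kappa)$. Thus, up to these logarithms, adaptation pays exactly when $p\ll1/\gamma$. The power of $\varepsilon$ is familiar from noisy differentiation and sliding mode control \cite{levant}. The contribution is the dependence on $\Omega$ and $p$, and its validity against every controller.

The converse rests on a reduction. A controller can excite all input directions in an arbitrarily short time, but we show that noise and the error bound together limit it to finitely many informative products with the gain matrix. Classical lower bounds for linear equations \cite{chou,nemirovsky} then apply; see \cite{derezinski} for recent randomized versions. Matrix-vector arguments were used in \cite{chenhazan} for discrete-time control with exact state measurement, where each time step is one product by definition. The Q-filter uses conformal mapping of the gain region, an idea due to Tannenbaum \cite{tannenbaum,khargonekar}. The link between his gain margin problem and the rate of the heavy-ball method is developed in \cite{ugrinovskii,wu}. Those works treat stability and convergence rates, whereas peak gains uniform in $p$ and $\gamma$ are needed here. To our knowledge, the reduction and the matching noise levels are new.

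Section II states the problem, and Section III reviews the noise-free complexity of linear equations. Section IV contains the main results and a design guideline. Section V gives concluding remarks.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Vectors are stacked as $[a;b]$, and $\mathbb D$ is the open unit disc. If a transfer matrix $M$ has feedthrough $M_0$ and its strictly proper part has impulse response $M_1(t)$, then
\[
\|M\|_\beta:=\|M_0\|+\int_0^\infty e^{\beta t}\|M_1(t)\|\,dt,\quad\beta\geq0.
\]
This norm is submultiplicative. It bounds the gain of $M$ in both signal norms $\sup_t\|\cdot\|$ and $\sup_te^{\beta t}\|\cdot\|$. Positive constants $c$ and $C$ may change from line to line. They depend only on $\nu$, on $\vartheta$ and $K$ in Assumption 1, and on the single-channel nominal loop. We write $a\asymp b$ if $cb\leq a\leq Cb$.

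\section{Problem Formulation}

\subsection{Given system and gain region}

Consider the plant
\begin{equation}\label{plant}
y^{(\nu)}=Gu+f(t),\qquad y,u,f\in\mathbb R^p,\quad\nu\geq2,
\end{equation}
with state $x=[y;\dot y;\cdots;y^{(\nu-1)}]$ and $x(0)=0$. The measured output is $y+v$. The constant matrix $G$, the disturbance $f$, and the noise $v$ are unknown.

\textit{Assumption 1:} The set $\Omega\subset\mathbb C$ is compact, connected, and symmetric about the real axis. It has more than one point and a connected complement. For some $\vartheta<\pi$,
\[
1\in\Omega\subset\{g:0<|g|\leq1,\ |\arg g|\leq\vartheta\}.
\]
For some $K\geq1$, the gain $G$ belongs to the set $\cG_p$ of real $p\times p$ matrices with spectrum in $\Omega$ and
\begin{equation}\label{resolvent}
\|(\lambda I-G)^{-1}\|\leq K/\dist(\lambda,\Omega),\quad\forall\lambda\notin\Omega.
\end{equation}

The set $\cG_p$ contains the set $\cN_p$ of real normal matrices with spectrum in $\Omega$. It also contains every real matrix whose numerical range lies in $\Omega$. Let $\kappa:=1/\dist(0,\Omega)$. Then $\|G^{-1}\|\leq K\kappa$, and Cauchy's formula on $|\lambda|=2$ gives $\|G\|\leq4K$.

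Let $\Psi$ be the conformal map of $\mathbb D$ onto the complement of $-\Omega$ in the Riemann sphere, with a pole of positive residue at $0$. By symmetry, $\Psi$ decreases on $(0,1)$ from $+\infty$ to a negative number. Define $\gamma\in(0,1)$ by
\begin{equation}\label{gamma}
\Psi(1-\gamma)=0.
\end{equation}
Equivalently, $-\ln(1-\gamma)$ is the value at $0$ of the Green function of the complement of $\Omega$ with pole at infinity.

Two cases are of particular interest. The interval $\Omega=[1/\kappa,1]$ covers symmetric gains with $I/\kappa\preceq G\preceq I$, and
\begin{equation}\label{interval}
\Psi(\xi)=\frac{\kappa-1}{4\kappa}\Big(\xi+\frac1\xi\Big)-\frac{\kappa+1}{2\kappa},\quad
\gamma=\frac2{\sqrt\kappa+1}.
\end{equation}
The disc with diameter $[1/\kappa,1]$ covers the norm ball $\|G-\frac{\kappa+1}{2\kappa}I\|\leq\frac{\kappa-1}{2\kappa}$, and
\begin{equation}\label{disc}
\Psi(\xi)=\frac{\kappa-1}{2\kappa\xi}-\frac{\kappa+1}{2\kappa},\qquad\gamma=\frac2{\kappa+1}.
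\end{equation}

Every channel has the same nominal model and outer-loop controller, of the form used in \cite{kim}, with nominal gain $1$. With $\Lambda(s)=s^\nu-\sum_{i=0}^{\nu-1}\bar\phi_is^i$, the nominal loop is
\begin{align*}
\Lambda(s)y_\nn&=C_z\bar z_\nn+u_\nn,\qquad\dot{\bar z}_\nn=A_z\bar z_\nn+B_zy_\nn,\\
\dot\theta_\nn&=A_c\theta_\nn+B_c(r-y_\nn),\\
u_\nn&=C_c\theta_\nn+D_c(r-y_\nn).
\end{align*}
The $\bar\phi_i$ are scalars, and each matrix is the Kronecker product of a fixed matrix with $I_p$. The reference $r$ is known and bounded. Let $x_\nn=[y_\nn;\cdots;y_\nn^{(\nu-1)}]$. The state $\chi_\nn=[x_\nn;\bar z_\nn;\theta_\nn]$ starts at zero, and its system matrix $\mathbf A_{\mathrm s}$ is Hurwitz.

\subsection{Configuration of DOB}

In the real loop, $\bar z$, $\theta$, and $u_{\mathrm r}$ obey the equations of $\bar z_\nn$, $\theta_\nn$, and $u_\nn$ with $y_\nn$ replaced by $y+v$. The DOB is
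\begin{equation}\label{dob}
u=u_{\mathrm r}-\hat d,\qquad\hat d=\mathrm Q(s)\big[\Lambda(s)(y+v)-C_z\bar z-u\big],
\end{equation}
with zero initial states. The scalar filter $\mathrm Q$ has relative degree $\nu+1$, so $\mathrm Q\Lambda$ is strictly proper. The channels do not communicate, and no saturation is used.

We compare (\ref{dob}) with all \textit{causal controllers}. Such a controller is a deterministic map from the measurement to a locally integrable input, where the input on $[0,t]$ is determined almost everywhere by the measurement on $[0,t)$. It may be centralized, nonlinear, time-varying, and of infinite order, and it may use all data except $G$, $f$, and $v$. We only require that, for admissible $G$, $f$, and $v$, the closed loop has a unique solution on every interval $[0,t]$.

\subsection{Performance metric and problem statement}

\textit{Assumption 2:} The signals $v$ and $f$ are measurable, and $\|v(t)\|\leq\mu$. The norms of $f$, $u_\nn$, and $y_\nn^{(\nu)}$ are at most $d_0>0$. In statements on the steady state, these three signals are also Lipschitz on $[0,\infty)$ with constant $d_1>0$.

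For $\eT>\eU>0$ and a settling time $t_{\mathrm s}$, the specifications are
\begin{subequations}
\begin{align}
\text{\textit{(Transient)}}~~&\|x(t)-x_\nn(t)\|\leq\eT,~~\forall t\geq0,\label{specT}\\
\text{\textit{(Steady state)}}~~&\|x(t)-x_\nn(t)\|\leq\eU,~~\forall t\geq t_{\mathrm s}.\label{specU}
\end{align}
\end{subequations}
A controller \textit{meets} a specification \textit{on} a set $\cG$ if it holds for all $G\in\cG$ and all $f$ and $v$ allowed by Assumption 2.

\textit{Problem 1:} Determine the following two levels, and find controllers that attain their orders.
\begin{enumerate}
\item[(a)] $\mu^\ast_{\mathrm T}$, the supremum of $\mu$ for which some causal controller meets (\ref{specT}) on $\cG_p$.
\item[(b)] $\mu^\ast_{\mathrm U}$, the supremum of $\mu$ for which there are $\eT$ and $t_{\mathrm s}$, independent of $p$, such that for every $p$ some causal controller meets (\ref{specT}) and (\ref{specU}) on $\cG_p$. Here one reference is fixed for each $p$, with common $d_0$ and $d_1$.
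\end{enumerate}
The answer is given in Corollary 1.

\textit{Remark 1:} Since $f$ is an arbitrary bounded signal, it can represent the parametric mismatch, stable zero dynamics, and state-dependent disturbance considered in \cite{kim}. The transient guarantees below remain valid if $\|f\|\leq d_0$ is known only until $\|x-x_\nn\|$ first reaches $2\eT$. By causality they hold up to that time, so it never occurs.

\section{Review of Linear Equations with Noise-free Products}

Cancelling a constant disturbance amounts to solving $Gq=b$. Consider deterministic algorithms that access $G$ only through exact products $q\mapsto Gq$, called \textit{queries}. Queries may depend on earlier answers, and computation is free. For a set $\cG$ of matrices, let $n(\cG)$ be the least $n$ such that, for some $b\neq0$, an algorithm with at most $n$ queries returns $q$ with
\[
\|Gq-b\|\leq\|b\|/2
\]
whenever $G\in\cG$. The next bound combines the optimality of Krylov information \cite{chou,nemirovsky} with the potential-theoretic bound for residual polynomials \cite{driscoll}.

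\textit{Proposition 1:} Under Assumption 1,
\[
1+n(\cN_p)\geq\min\{p/6,\,1/(4\gamma)\}.
\]
For the set $\mathcal O_p$ of orthogonal matrices, $1+n(\mathcal O_p)\geq p/2$.

\textit{Proof:} The argument is classical. It is given in Appendix A because the dependence on $p$ matters here. $\square$

\section{Nominal Performance Recovery under Noise and Matrix Gain Uncertainty}

\subsection{Limit of all causal controllers}

The first theorem requires no structure of the gain set.

\textit{Theorem 1:} Let $\cG$ be any nonempty bounded set of real $p\times p$ matrices. If a causal controller meets (\ref{specT}) on $\cG$, then
\begin{equation}\label{reduction}
\mu\leq\frac{C\,\eT^\nu}{\big(d_0\,(1+n(\cG))\big)^{\nu-1}},
\end{equation}
where $C$ depends only on $\nu$. This holds even if $f$ is restricted to constants.

\textit{Proof:} Assume $\mu>0$, and put
\[
h=(\mu/\eT)^{1/(\nu-1)},\qquad T=2\eT/d_0.
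\]
The claim is that $1+n(\cG)\leq CT/h$. Take $f\equiv d$ with $\|d\|=d_0$, and choose the sign of $d$ so that $b:=y_\nn^{(\nu-1)}(T)-Td$ has norm at least $2\eT$. Let $U$ and $W$ be the $\nu$-fold integrals of $u$ and $f$, extended by zero to $t<0$. Then $y=GU+W$, and $U$ is of class $C^{\nu-1}$.

We construct an algorithm for $Gq=b$ that simulates the controller on $[0,T]$. After $k$ queries, let $\cG^k\subset\cG$ be the set of matrices that agree with the answers. Pick $G_k\in\cG^k$ by a fixed rule, and define the seminorm
\[
|q|_k:=\sup\{\|(G'-G'')q\|:G',G''\in\cG^k\},
\]
which is nonincreasing in $k$. Let $t_0=0$. From time $t_k$, feed the controller with $G_kU+W$. Let $t_{k+1}$ be the first later time at which $|U(t)|_k=\mu$, or $T$ if that comes first. If $t_{k+1}<T$, query $U(t_{k+1})$ and continue. By construction,
\begin{equation}\label{small}
|U(t_k)|_k=0,\qquad|U(t)|_k\leq\mu\quad\text{for }t\leq t_{k+1}.
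\end{equation}

For every $G'\in\cG^k$, the simulation on $[0,t_{k+1}]$ is a true closed-loop run of the plant with gain $G'$. Its noise is $(G_i-G')U$ on $[t_i,t_{i+1})$, $i\leq k$, and has norm at most $|U|_i\leq\mu$. The choice $G'=G_k$, whose noise vanishes after $t_k$, shows inductively that each stage is well defined. Hence (\ref{specT}) holds for all $G'\in\cG^k$ with the same $U$ and $W$. Subtracting two of these bounds gives
\begin{equation}\label{slow}
|U^{(\nu-1)}(t)|_k\leq2\eT\quad\text{for }t\leq t_{k+1}.
\end{equation}

Every scalar function $a$ of class $C^{\nu-1}$ satisfies the interpolation inequality
\begin{equation}\label{landau}
|\dot a(t)|\leq C\Big(h^{-1}\max_{[t-h,t]}|a|+h^{\nu-2}\max_{[t-h,t]}|a^{(\nu-1)}|\Big).
\end{equation}
Apply it to $a=\zeta^\top(G'-G'')U$ for unit vectors $\zeta$ and $G',G''\in\cG^k$. By (\ref{small}) and (\ref{slow}), $|\dot U(t)|_k\leq C\mu/h$ for $t\leq t_{k+1}$. Since $|U|_k$ must grow from $0$ to $\mu$ before the next query, the simulation makes at most $CT/h$ queries. Its output is $q=U^{(\nu-1)}(T)$. The true $G$ agrees with all answers, so (\ref{specT}) gives $\|Gq-b\|\leq\eT\leq\|b\|/2$. Thus $n(\cG)\leq CT/h$.

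It remains to show $h\leq T$. Otherwise $\|W\|\leq\eT T^{\nu-1}<\mu$ on $[0,T]$. The disturbances $\pm f$ with the noises $\mp W$ then produce the same measurement and input on $[0,T]$. The two values of $y^{(\nu-1)}(T)$ differ by $4\eT$, which contradicts (\ref{specT}). $\blacksquare$

The limit is not confined to start-up. In high dimension, it survives any prescribed period of learning.

\textit{Theorem 2:} Suppose that Assumptions 1 and 2 hold and $\eU\leq d_0^2/(4d_1)$. For any $\mu>0$, $\eT$, and $t_{\mathrm s}$, there is $p_0$ with the following property. If $p\geq p_0$ and a causal controller meets (\ref{specT}) and (\ref{specU}) on $\cN_p$, then
\begin{equation}\label{steadylimit}
\mu\leq C\,\eU\big(\gamma\sqrt{\eU/d_1}\big)^{\nu-1},
\end{equation}
where $C$ depends only on $\nu$.

\textit{Proof:} Put $h=(\mu/\eU)^{1/(\nu-1)}$, $T=2\sqrt{\eU/d_1}$, and $t'=t_{\mathrm s}+h$. Run the preceding simulation on $[0,t']$ with $\cG=\cN_p$ and $f=0$. Answer the queries as if $G=I$, and add the query $U(t')$. By the preceding proof, their number is at most
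\[
n':=1+Ct'(\eT/\mu)^{1/(\nu-1)}.
\]
Let $p_0=n'+2/\gamma$. Let $V$ be the span of these queries, and $\Pi$ the orthogonal projection onto $V^\perp$. Every matrix $I_V\oplus G_\perp$, with $G_\perp$ normal on $V^\perp$ and spectrum in $\Omega$, belongs to $\cN_p$ and agrees with the answers.

Continue the simulation up to $t'+T$ with only these matrices as candidates. For $t\geq t'$ use $f(t)=\min\{t-t',T\}d$, where $d\in V^\perp$ and $\|d\|=d_1$. It is admissible because $d_1T\leq d_0$. Choose the sign of $d$ so that
\[
b:=\Pi y_\nn^{(\nu-1)}(t'+T)-T^2d/2
\]
has norm at least $2\eU$. Property (\ref{small}) persists. The windows in (\ref{landau}) now lie after $t_{\mathrm s}$, where (\ref{slow}) holds with $\eU$. So at most $CT/h$ further queries occur, and each needs one product with $G_\perp$. The vector $q=\Pi U^{(\nu-1)}(t'+T)$ satisfies $\|G_\perp q-b\|\leq\eU$.

Since $\|W\|\leq\eU T^{\nu-1}$ on $[0,t'+T]$, comparison of $\pm f$ gives $h\leq T$ as before. Hence $1+n(\cN_{p-\dim V})\leq CT/h$. Proposition 1 yields $h\leq C\gamma T$, which is (\ref{steadylimit}). $\blacksquare$

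\subsection{Performance guarantee by a conformal Q-filter}

Let $m=\nu+1$, $J=\lfloor\log_2(1/\gamma)\rfloor$, and
\[
\varphi(w)=(\gamma/w)^{1/4}+w^{1/4},\qquad w\in[\gamma,1].
\]
For $0\leq j\leq J$ put $\omega_j=2^{-j}$ and $\varphi_j=\varphi(\omega_j)$. Summing two geometric series gives $\sum_j\varphi_j\leq13$. With $\alpha=m+\sum_j\varphi_j$ and $\omega_\ast=\gamma/(6\alpha)$, define
\begin{subequations}\label{filter}
\begin{align}
H(s)&=\sum_{j=0}^J\frac{\varphi_j\omega_js}{s+\omega_j}-\frac{\alpha\omega_\ast s}{s+\omega_\ast},\\
\xi(s)&=\frac{1-\gamma}{(1+s)^m(1+H(s))},\\
F(s)&=\tilde\Psi(\xi(s)),\qquad\mathrm Q(s)=\frac1{1+F(\tau s)}.
\end{align}
\end{subequations}
If $\Psi$ is rational, take $\tilde\Psi=\Psi$. Otherwise, let $\tilde\Psi$ be a partial sum of the Laurent series of $\Psi$, minus the value of that sum at $1-\gamma$. Take enough terms that
\begin{equation}\label{trunc}
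|\tilde\Psi(\xi)-\Psi(\xi)|\leq\tfrac12\dist(-\Psi(\xi),\Omega)
\end{equation}
for $0<|\xi|\leq(1+\gamma/20)^{-1}$. This is possible because, on that set, the left side tends to zero uniformly and the right side has a positive lower bound.

The map $\Psi$ keeps $-F$ outside $\Omega$, which gives robust stability. The sum in $H$ adds damping of order $\varphi_j$ in the $j$-th octave. This is enough to control the peak gains, yet it costs only a constant factor in bandwidth because $\sum_j\varphi_j$ is bounded. The last term of $H$ gives double integral action.

\textit{Lemma 1:} Under Assumption 1, $\mathrm Q$ is real rational and stable, has relative degree $\nu+1$, and satisfies $\mathrm Q(0)=1$. For $G\in\cG_p$, let
\[
\bS(s)=F(\tau s)\big(F(\tau s)I+G\big)^{-1},\qquad\bT=I-\bS.
\]
There are $c$ and $C$ such that, for $0<\tau\leq c\gamma$ and $0\leq\beta\leq1$,
\begin{align*}
\|s^{-i}\bS\|_\beta&\leq C(\tau/\gamma)^i,&&i=1,2,\\
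\|s^j\bT\|_\beta&\leq C\tau^{-j},&&1\leq j\leq\nu-1,
\end{align*}
and $\|\bT\|_\beta\leq C/\gamma$.

\textit{Proof:} See Appendix B. $\square$

The guarantee is stated for $e:=[x;\bar z;\theta]-\chi_\nn$, which contains $x-x_\nn$.

\textit{Theorem 3:} Suppose that Assumptions 1 and 2 hold. There are $c$, $C$, and a rate $\beta>0$ determined by the single-channel nominal loop such that, for all $p$, all $G\in\cG_p$, and $0<\tau\leq c\gamma$, the DOB (\ref{dob}), (\ref{filter}) has a bounded input $u$ and
\begin{equation}\label{boundT}
\|e(t)\|\leq C\Big(\frac{d_0\tau}\gamma+\frac\mu{\tau^{\nu-1}}\Big),\qquad\forall t\geq0.
\end{equation}
Under the Lipschitz condition of Assumption 2, also
\begin{equation}\label{boundU}
\|e(t)\|\leq C\Big(\frac{d_0\tau}\gamma e^{-\beta t}+\frac{d_1\tau^2}{\gamma^2}+\frac\mu{\tau^{\nu-1}}\Big).
\end{equation}

\textit{Proof:} Let $\sigma:=\Lambda(s)y-C_z\bar z-u_{\mathrm r}$. Subtracting the nominal loop from the real one gives
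\[
\dot e=\mathbf A_{\mathrm s}e+\bB\sigma+\mathbf Nv,
\]
where $\bB$ and $\mathbf N$ depend only on the nominal loop. By (\ref{plant}), $\sigma=\bd-G\hat d$ with
\[
\bd=\bd_\nn+\mathbf E_1e+\mathbf E_2v,\qquad\bd_\nn=f+Gu_\nn-y_\nn^{(\nu)}.
\]
Here $\mathbf E_1$ and $\mathbf E_2$ are constant matrices. Since $\|G\|\leq4K$, their norms are at most $C$, and $\|\bd_\nn\|\leq Cd_0$. By (\ref{dob}), $\hat d=\mathrm Q(\sigma+\hat d+\Lambda v)$. Eliminating $\hat d$ yields
\begin{equation}\label{sigma}
\sigma=\bS\bd-\bT\Lambda v.
\end{equation}

Let $\bR=(sI-\mathbf A_{\mathrm s})^{-1}$, and choose $\beta\in(0,1]$ with $\mathbf A_{\mathrm s}+\beta I$ Hurwitz. By the Kronecker structure, $\|\bR\|_\beta$ and $\|s\bR\|_\beta$ do not depend on $p$. From (\ref{sigma}),
\[
e=\mathbf Le+\bR\bB\bS\,\bd_\nn+\mathbf Mv,
\]
where $\mathbf L=\bR\bB\bS\mathbf E_1$ and
\begin{align*}
\mathbf M={}&\bR\bB\bS\mathbf E_2+\bR\mathbf N-(s\bR\bB)(s^{\nu-1}\bT)\\
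&+\textstyle\sum_{i=0}^{\nu-1}\bar\phi_i\,\bR\bB\,s^i\bT.
\end{align*}
Write $\bR\bB\bS=(s\bR\bB)(s^{-1}\bS)$. Lemma 1 gives $\|\bR\bB\bS\|_\beta\leq C\tau/\gamma$. For small $c$ it follows that $\|\mathbf L\|_\beta\leq1/2$ and $\|(I-\mathbf L)^{-1}\|_\beta\leq2$. Lemma 1 also gives $\|\mathbf M\|_\beta\leq C\tau^{1-\nu}$, because $1\leq1/\gamma\leq1/\tau$ and $\nu\geq2$. This proves (\ref{boundT}). The systems $\bS$ and $\bT\Lambda$ are stable and proper, so $\sigma$, $\hat d=G^{-1}(\bd-\sigma)$, and $u$ are bounded.

For (\ref{boundU}), split $\bd_\nn$ into the constant $\bd_\nn(0)$ and the integral of $\dot\bd_\nn$, where $\|\dot\bd_\nn\|\leq Cd_1$. The response of $\bR\bB\bS$ to the constant is the impulse response of $\bR\bB(s^{-1}\bS)\bd_\nn(0)$. It is bounded by $Cd_0(\tau/\gamma)e^{-\beta t}$, since $\|e^{\mathbf A_{\mathrm s}t}\|\leq Ce^{-\beta t}$. The response to the integral is $(s\bR\bB)(s^{-2}\bS)\dot\bd_\nn$, which is bounded by $Cd_1(\tau/\gamma)^2$. Applying $(I-\mathbf L)^{-1}$ at most doubles each bound. $\blacksquare$

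\subsection{Performance guarantee by probing for few channels}

When $p$ is small, a controller has time to solve $Gq=b$ by experiments. The following solver tolerates a fixed relative error in every answer. It uses Broyden's inverse update \cite{broyden}.

\textit{Lemma 2:} Let the singular values of $G\in\mathbb R^{p\times p}$ lie in $[1/\kappa,1]$, and let $0<\eta\leq1/36$. Suppose that each query $q$ returns some $a$ with $\|a-Gq\|\leq\eta\|a\|$. For any $b$, a vector $q$ with $\|Gq-b\|\leq36\eta\|b\|$ can be found with at most $(1+p/(3\eta^2))(L+1)$ queries, where $L=\lceil\log_2(2\kappa/\eta^2)\rceil$.

\textit{Proof:} See Appendix C. $\square$

\textit{Theorem 4:} Suppose that Assumption 2 holds, $\eT\leq d_0$, and $\kappa\geq1$. There is $c>0$, depending only on $\nu$, such that if
\begin{equation}\label{probe}
\mu\leq\frac{c\,\eT^\nu}{\big(d_0\,p\ln^2(2\kappa)\big)^{\nu-1}},
\end{equation}
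then one causal controller meets (\ref{specT}) on the set of all real $p\times p$ matrices with singular values in $[1/\kappa,1]$.

\textit{Proof:} Divide time into periods of length $T=c_1\eT/d_0\leq1$, and each period into $N$ slots of length $h=T/N$. Fix a smooth function $\psi$ supported in $(0,1)$ whose $\nu$-th difference on the nodes $0,1/\nu,\dots,1$ equals $1$. The input in period $k$ is a constant $u_k$, with $u_0=0$, plus one pulse per slot. In the slot starting at $t'$, a pulse of amplitude $q$ is the $\nu$-th derivative of $q\psi((t-t')/h)$. In that slot,
\[
y-y_\nn=y_{\mathrm b}+Gq\,\psi\big((t-t')/h\big),
\]
where $y_{\mathrm b}$ starts at rest at $t=0$ and $y_{\mathrm b}^{(\nu)}=Gu_k+f-y_\nn^{(\nu)}$. The pulses therefore leave no trace at the slot boundaries.

First we choose the targets for $Gu_k$. The scalar chain $1/s^\nu$, sampled with unit period, zero-order hold, and one step of input delay, is controllable and observable. Fix a stabilizing linear output feedback for it. Apply this feedback to each channel of the samples $T^{-\nu}(y+v-y_\nn)(kT)$, and call its output $b_k$. During period $k$ the controller will find $u_{k+1}$ with
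\begin{equation}\label{solve}
\|Gu_{k+1}-b_k\|\leq\delta\|b_k\|.
\end{equation}
Suppose that (\ref{solve}) holds in all periods before $k$. Rescale time by $T$, and treat the errors in (\ref{solve}) as disturbances. By stability, $\|b_k\|$ and $T^{i-\nu}\|y_{\mathrm b}^{(i)}(t)\|$, for $i<\nu$ and $t\leq kT$, are at most
\[
C_2\big(d_0+\mu T^{-\nu}+\delta\max_{j<k}\|b_j\|\big).
\]
The constant $C_2\geq1$ depends only on $\nu$, because all kernels of this loop are scalar. Fix $\delta=1/(2C_2)$. If $\mu T^{-\nu}\leq d_0$, induction bounds these quantities by $4C_2d_0$. Thus the state of $y_{\mathrm b}$ has norm at most $Cc_1\eT$ up to time $kT$, and $\|y_{\mathrm b}^{(\nu)}\|\leq Cd_0$ throughout period $k$.

Next we implement the queries in period $k$. Put $\eta=\delta/36$ and $A=c_2\eT h^{\nu-1}$. Fix $c_2$ so that a pulse with $\|Gq\|\leq A$ adds at most $\eT/2$ to $\|x-x_\nn\|$. The \textit{reading} of a slot is the $\nu$-th difference of $y+v-y_\nn$ on its nodes. It differs from $Gq$ by at most
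\[
2^\nu\mu+Cd_0h^\nu\leq2^\nu\mu+Cc_1\eT h^{\nu-1}.
\]
Choose $c_1$ and then $c_3$ small, and suppose that $\mu\leq c_3\eT h^{\nu-1}$. Then this error is at most $\eta A/4$, the condition $\mu T^{-\nu}\leq d_0$ holds, and the state of $y_{\mathrm b}$ has norm at most $\eT/2$.

To query $q\neq0$, apply the amplitudes $q^i=2^iAq/\|q\|$, $i=0,1,\dots$, until a reading has norm at least $A/4$. We have $\|Gq^0\|\leq A$, and a reading below $A/4$ implies $\|Gq^i\|\leq A/2$. Hence every applied amplitude satisfies $\|Gq^i\|\leq A$. The process stops by $i=\lceil\log_2\kappa\rceil$. Rescaling the last reading gives $a$ with $\|a-Gq\|\leq\eta\|a\|$. The query $q=0$ is answered by $0$.

By Lemma 2, $N=\lceil Cp\ln^2(2\kappa)\rceil$ slots suffice to obtain (\ref{solve}), which closes the induction. With this $N$, (\ref{probe}) implies $\mu\leq c_3\eT h^{\nu-1}$. $\blacksquare$

\subsection{Affordable noise level and parameter design guideline}

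By Theorem 3, the DOB (\ref{dob}), (\ref{filter}) meets (\ref{specT}) and (\ref{specU}) on $\cG_p$, with $t_{\mathrm s}=\beta^{-1}\ln(\eT/\eU)$, for every $\tau\in(\underline\tau,\bar\tau)$, where
\begin{align*}
\underline\tau&=(C\mu/\eU)^{1/(\nu-1)},\\
\bar\tau&=c\,\gamma\min\big\{1,\ \eT/d_0,\ \sqrt{\eU/d_1}\big\}.
\end{align*}
The noise sets the lower end, the gain region scales the upper end, and neither end depends on $p$. For (\ref{interval}) and (\ref{disc}), the order of $\mathrm Q$ is at most $2(\nu+3+\log_2(1/\gamma))$. We can now answer Problem 1.

\textit{Corollary 1:} Suppose that Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] If $\eT\leq d_0$, then $\mu_{\mathrm T}^\ast=\eT^\nu/(d_0N^\ast)^{\nu-1}$, where
\[
c\min\{p,1/\gamma\}\leq N^\ast\leq C\min\{p\ln^2(2\kappa),1/\gamma\}.
\]
In particular, if $p\geq1/\gamma$, then
\[
\mu_{\mathrm T}^\ast\asymp\eT^\nu(\gamma/d_0)^{\nu-1},
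\]
and the DOB with $\tau=c\gamma\eT/d_0$ attains this order.
\item[(b)] If $\eU\leq\min\{d_1,d_0^2/(4d_1)\}$, then
\[
\mu_{\mathrm U}^\ast\asymp\eU^{(\nu+1)/2}\big(\gamma/\sqrt{d_1}\big)^{\nu-1},
\]
and the DOB with $\tau=c\gamma\sqrt{\eU/d_1}$ attains this order.
\end{enumerate}
Both statements remain true if $\cG_p$ is replaced by any set between $\cN_p$ and $\cG_p$.

\textit{Proof:} The lower bound on $N^\ast$ follows from Theorem 1 for $\cN_p$ and Proposition 1. The bound $N^\ast\leq C/\gamma$ follows from (\ref{boundT}). The other upper bound is Theorem 4 after scaling the input, since the singular values of $G/(4K)$ lie in $[1/(4K^2\kappa),1]$. Part (b) follows from Theorem 2 and from (\ref{boundT})--(\ref{boundU}), which are uniform in $p$. $\square$

\textit{Remark 2:} Compared with a known gain, a symmetric gain with eigenvalues in $[1/\kappa,1]$ lowers $\mu_{\mathrm T}^\ast$ by a factor of order $\kappa^{(\nu-1)/2}$ once $p\geq\sqrt\kappa$. For the norm ball in (\ref{disc}), the factor is of order $\kappa^{\nu-1}$ once $p\geq\kappa$. Theorems 1 and 4 also apply outside Assumption 1. With Proposition 1, they show that an unknown orthogonal gain has affordable level of order exactly $\eT^\nu/(d_0p)^{\nu-1}$ for $\eT\leq d_0$, although it is perfectly conditioned.

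\section{Concluding Remarks}

For coupled chains that start at rest and satisfy Assumptions 1 and 2, the noise limit of a well-designed DOB is a limit of the plant once there are $1/\gamma$ channels. Any controller must solve a linear equation before the disturbance uses up the error margin, and noise bounds the number of experiments available for this task. The conformal Q-filter meets that bound without identifying the gain.

Some questions remain open. For $p<1/\gamma$, the bounds on $N^\ast$ differ by up to a factor of order $\ln^2(2\kappa)$. The steady state converse needs a settling time that is uniform in $p$, and says nothing about unlimited learning in a fixed dimension. The two levels are in general attained at different values of $\tau$, and we do not claim that one $\tau$ is optimal for every pair $(\eT,\eU)$. Unknown initial states, which \cite{kim} handles by saturation, are not treated.

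\section*{Appendix}

\subsection*{A. Proof for Proposition 1}

Suppose that an algorithm succeeds on $\cN_p$ with $n$ queries, where $n+1<\min\{p/6,1/(4\gamma)\}$. We may assume $\|b\|=1$. Put $\ell=2n+2$, so that $2(\ell+1)\leq p$ and $(1-\gamma)^\ell>1/2$. Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $\ell$ with $P(0)=1$. We first find $G_0\in\cN_p$ such that
\begin{equation}\label{hard}
\|P(G_0)b\|>1/2,\qquad\forall P\in\mathcal P.
\end{equation}

For $P\in\mathcal P$, the function $\xi^\ell P(-\Psi(\xi))$ is holomorphic in $\mathbb D$. The maximum principle at $\xi=1-\gamma$ gives $\max_\Omega|P|\geq(1-\gamma)^\ell$. Let $P_\ast$ minimize $\max_\Omega|P|$ over $\mathcal P$. Consider the vectors $(\operatorname{Re}[\overline{P_\ast(g)}g^i])_{i=1}^\ell$ at the points $g\in\Omega$ where $|P_\ast|$ is maximal. Their convex hull contains $0$, since a separating direction would reduce the maximum. By Carath\'eodory's theorem, $\ell+1$ points $g_j$ with convex weights $\lambda_j$ suffice. This is the first-order condition for $P_\ast$ to minimize $\sum_j\lambda_j|P(g_j)|^2$ over $\mathcal P$, so that minimum exceeds $1/4$.

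Let $G_0$ be block diagonal, with the real $2\times2$ blocks that represent multiplication by $g_j$, padded with an identity. For the unit vector $b'$ with blocks $[\sqrt{\lambda_j};0]$, padded with zeros, $\|P(G_0)b'\|^2=\sum_j\lambda_j|P(g_j)|^2$. An orthogonal change of basis taking $b'$ to $b$ gives (\ref{hard}).

Let $\cK_j(G)=\operatorname{span}\{b,\dots,G^{j-1}b\}$, with $\cK_0=\{0\}$. If an invertible $G$ satisfies (\ref{hard}), then $\cK_j(G)\neq\cK_{j+1}(G)$ for $j\leq\ell$. Otherwise $b\in G\cK_j(G)$, and some $P\in\mathcal P$ has $P(G)b=0$.

Regard the output of the algorithm as query $n+1$. We construct $G_i$, obtained from $G_0$ by an orthogonal similarity fixing $b$, such that the first $i$ queries of the algorithm on $G_i$ lie in $\cK_{2i}(G_i)$. Given $G_i$, $i\leq n$, and the next query $q$, choose an orthogonal $O$ that fixes $\cK_{2i+1}(G_i)$ pointwise and has $q\in O\cK_{2i+2}(G_i)$. This is possible because the two spaces differ. Then $G_{i+1}=OG_iO^\top$ agrees with $G_i$ on $\cK_{2i}(G_i)$, so the earlier answers are unchanged. Also $\cK_{2i+2}(G_{i+1})=O\cK_{2i+2}(G_i)$ contains all $i+1$ queries. On $G_{n+1}$, the final residual is $P(G_{n+1})b$ for some $P\in\mathcal P$. By (\ref{hard}) the algorithm fails, a contradiction.

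For $\mathcal O_p$, suppose that $\ell<p$. Let $G_0$ cyclically permute an orthonormal basis that contains $b$. Then $\|P(G_0)b\|\geq1$ on $\mathcal P$, and the same construction applies.

\subsection*{B. Proof for Lemma 1}

By time scaling, it suffices to take $\tau=1$ and $\beta\leq c_0\gamma/2$, where $c_0$ is chosen below. For $s$ with imaginary part $\omega$, put
\[
w=\min\{1,\max\{\gamma,|\omega|\}\},\qquad\rho=w\varphi(w).
\]
Then $\gamma\leq\rho\leq2w$, and $\rho$ is Lipschitz in $\omega$ with constant $2$. Let $\mathcal D=\{s:\operatorname{Re}s\geq-c_0\rho\}$, and let $\Gamma$ be its boundary.

\textit{Step 1: $\xi$ maps $\mathcal D$ into $\mathbb D$.} Take $c_0\leq1/(24(m+13))$. Then
\begin{equation}\label{away}
|s+a|\geq a/2\qquad\text{for }s\in\mathcal D,\ a\geq\omega_\ast.
\end{equation}
Indeed, $|\omega|\leq\gamma$ gives $\operatorname{Re}s\geq-\omega_\ast/2$. If $|\omega|>\gamma$, then $\operatorname{Re}s\geq-2c_0|\omega|$, so $\operatorname{Re}s<-a/2$ forces $|\omega|\geq a$.

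By (\ref{away}), $|H(s)|\leq C|s|$, and the last term of $H$ has modulus at most $3\alpha\omega_\ast=\gamma/2$. With $s_-=\max\{0,-\operatorname{Re}s\}\leq c_0\rho$,
\[
\operatorname{Re}\frac{\omega_js}{s+\omega_j}
=\frac{\omega_j(|s|^2+\omega_j\operatorname{Re}s)}{|s+\omega_j|^2}
\geq\frac{\omega_j|s|^2}{(|s|+\omega_j)^2}-4s_-.
\]
Therefore
\[
\operatorname{Re}H\geq Z-\frac\gamma2-52s_-,\quad Z:=\sum_j\frac{\varphi_j\omega_j|s|^2}{(|s|+\omega_j)^2}.
\]
We claim that $Z+\gamma/2\geq\rho/10$. If $w<2\gamma$, this follows from $\rho<4\gamma$. Otherwise some $\omega_j$ lies in $(w/2,w]$. Since $|s|\geq w$, its term in $Z$ is at least $\varphi_j\omega_j/4\geq2^{-5/4}\rho/4\geq\rho/10$.

Use $(1-\gamma/2)/(1-\gamma)\geq1+\gamma/2$ and $|1+s|^m\geq1-ms_-$. For $c_0$ small, depending only on $\nu$,
\[
|\xi(s)|^{-1}\geq(1+\gamma/2+Z)(1-Cs_-)\geq1+\rho/20,
\]
and $|1+H|\geq1/4$. Hence, on $\mathcal D$,
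\begin{equation}\label{xi}
1-|\xi|\geq\rho/22,\qquad0<|\xi|\leq4(1-\gamma)|1+s|^{-m}.
\end{equation}
If $s\in\Gamma$ and $w<1/2$, then $|s|\leq2w$ and $\gamma\leq w$, so
\begin{equation}\label{near}
|1-\xi|\leq|\xi^{-1}-1|\leq Cw.
\end{equation}

Since $\rho\geq\gamma$, (\ref{trunc}) applies on $\mathcal D$ and shows that $F$ is finite and $-F\notin\Omega$ there. Thus $\bS$ and $\bT$ have no poles in $\mathcal D$, and neither has $\mathrm Q$, because $1\in\Omega$. The function $F$ grows exactly like $s^m$, so $\mathrm Q$ has relative degree $m$ and $\bT=O(|s|^{-m})$. Finally, $H(0)=0$ and $H'(0)=-m$ give $\xi(0)=1-\gamma$ and $\xi'(0)=0$. So $F$ and $\bS$ vanish at least to second order at $0$.

\textit{Step 2: Bounds on $\Gamma$.} The Koebe growth theorem \cite{duren} states that a univalent holomorphic $\Theta$ on $\mathbb D$ satisfies
\[
\frac{|\Theta'(0)||z|}{(1+|z|)^2}\leq|\Theta(z)-\Theta(0)|\leq\frac{|\Theta'(0)||z|}{(1-|z|)^2}.
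\]
Consequently, for $z,z_1\in\mathbb D$ with $z_1\neq0$,
\begin{equation}\label{koebe}
|\Theta(z)-\Theta(0)|\leq\frac{4|z|\,|\Theta(z_1)-\Theta(0)|}{|z_1|(1-|z|)^2}.
\end{equation}
For $g\in\Omega$, the function $\Theta_g=g/(\Psi+g)$ is univalent and holomorphic on $\mathbb D$, with $\Theta_g(0)=0$ and $\Theta_g(1-\gamma)=1$. On $(0,1-\gamma]$ we have $\Psi\geq0$, and hence $|\Theta_g|\leq1/\cos(\vartheta/2)$.

Let $s\in\Gamma$. If $w\geq1/2$, then $\rho\geq2/5$. By (\ref{xi}) and (\ref{koebe}) with $z_1=1-\gamma$,
\begin{equation}\label{high}
|\Theta_g(\xi(s))|\leq C|1+s|^{-m}\leq C.
\end{equation}
If $w<1/2$, put $a=1-w\in(1/2,1-\gamma]$. Apply (\ref{koebe}) to $z\mapsto\Theta_g((z+a)/(1+az))$, with $z_1=-a$ and $z=(\xi-a)/(1-a\xi)$. By (\ref{xi}) and (\ref{near}),
\[
1-|z|^2=\frac{(1-a^2)(1-|\xi|^2)}{|1-a\xi|^2}\geq\frac{cw\rho}{w^2}=c\varphi(w).
\]
Since $\varphi\leq2$, both cases give $|1-\Theta_g(\xi(s))|\leq C\varphi(w)^{-2}$, uniformly in $g$.

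Suppose first that $\tilde\Psi=\Psi$, and let $\Delta=\dist(-F,\Omega)$. Then $1-\Theta_g(\xi(s))=F/(F+g)$, and $\Delta\geq|F+1|-2$. The last bound, and (\ref{high}) with $g=1$, give a constant $C_1\geq1$ such that on $\Gamma$
\[
|F|\leq C\varphi(w)^{-2}\Delta,\qquad\Delta\geq c|s|^m\ \text{ if }|\omega|\geq C_1.
\]
By (\ref{trunc}), truncation changes $F$ by at most $\Delta/2$, so both bounds persist for general $\tilde\Psi$. Now (\ref{resolvent}) and $\bT=G(FI+G)^{-1}$ yield, on $\Gamma$,
\begin{equation}\label{pointwise}
\begin{split}
\|\bS\|+\|\bT\|&\leq C\varphi(w)^{-2},\\
\|\bT\|&\leq C|s|^{-m}\quad\text{if }|\omega|\geq C_1.
\end{split}
\end{equation}

\textit{Step 3: Integration.} Let $M$ be rational, without poles in $\mathcal D$, and $O(|s|^{-2})$ at infinity. Its impulse response is $(2\pi\mathrm i)^{-1}\int_\Gamma e^{st}M(s)\,ds$. On $\Gamma$ we have $-\operatorname{Re}s-\beta\geq c_0\rho/2$. Integrating first in $t$ gives
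\begin{equation}\label{contour}
\|M\|_\beta\leq C\int_{-\infty}^\infty\frac{\|M(s)\|}{w\varphi(w)}\,d\omega,\qquad s\in\Gamma.
\end{equation}
We apply this to $s^j\bT$ for $0\leq j\leq\nu-1$, to $s^{-2}\bS$, and to
\[
\frac{\bS}s-\frac I{s+1}=\frac I{s(s+1)}-\frac{\bT}s.
\]
By (\ref{pointwise}), each is at most $C\omega^{-2}$ for $|\omega|\geq C_1$, so this range contributes at most $C$.

For $|\omega|\leq C_1$ we have $|s|\asymp w$. Using $\varphi(w)\geq w^{1/4}$, the contribution for $s^j\bT$ is at most
\[
C\int_{-C_1}^{C_1}w^{j-1}w^{-3/4}\,d\omega.
\]
This is at most $C$ for $j\geq1$, and at most $C/\gamma$ for $j=0$. Using $\varphi(w)\geq(\gamma/w)^{1/4}$, the contribution for $s^{-i}\bS$, $i=1,2$, is at most
\[
C\int_{-C_1}^{C_1}w^{-i-1}(w/\gamma)^{3/4}\,d\omega\leq C\gamma^{-i}.
\]
The subtracted term $I/(s+1)$ contributes at most $C/\gamma$ on this range, because $\rho\geq\gamma$, and its own norm $\|\cdot\|_\beta$ is at most $2$. This proves the lemma.

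\subsection*{C. Proof for Lemma 2}

Maintain a matrix $X$, initially $0$, and write $E=GX-I$. A \textit{pass} begins by adding $\eta$ to every singular value of $X$. The resulting $\tilde X$ satisfies $\|\tilde X-X\|\leq\eta$ and $\|\tilde X^{-1}\|\leq1/\eta$. Set $q_0=\tilde Xb$. For $j=0,\dots,L$, let $a_j$ be the answer to $q_j$, and put $q_{j+1}=q_j-\tilde Xa_j$. Then
\begin{equation}\label{residual}
Gq_{j+1}+Ea_j=(Gq_j-a_j)-G(\tilde X-X)a_j,
\end{equation}
and the right side has norm at most $2\eta\|a_j\|$.

Suppose that $\|a_{j+1}\|>8\eta\|a_j\|$ for some $j<L$. Then $a_j\neq0$, since $a_j=0$ would force $q_j=q_{j+1}=a_{j+1}=0$. Moreover, $\|Gq_{j+1}\|\geq4\eta\|a_j\|$, so (\ref{residual}) gives $\|Ea_j\|\geq2\eta\|a_j\|$. Replace $X$ by
\[
X+(q_j-Xa_j)a_j^\top/\|a_j\|^2,
\]
and start a new pass. The new $E$ equals the old one on the orthogonal complement of $a_j$, and maps $a_j$ to $Gq_j-a_j$. So $\|E\|_{\mathrm F}^2$ decreases by at least $3\eta^2$. It starts at $p$, so there are at most $p/(3\eta^2)$ such passes.

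In the first pass of the other kind, $\|a_j\|\leq(8\eta)^j\|a_0\|$ for all $j\leq L$. Hence
\[
\|q_L\|\leq\kappa\|Gq_L\|\leq2\kappa\,2^{-L}\|a_0\|\leq\eta^2\|a_0\|.
\]
Since $q_L=\tilde X(b-\sum_{j<L}a_j)$, we obtain $\|b-\sum_{j<L}a_j\|\leq\eta\|a_0\|$. Also $\sum_{j=1}^{L}\|a_j\|\leq16\eta\|a_0\|$. Therefore $\|b-a_0\|\leq17\eta\|a_0\|$, which implies $\|a_0\|\leq2\|b\|$. The vector $q_0$ satisfies $\|Gq_0-b\|\leq18\eta\|a_0\|\leq36\eta\|b\|$.

\end{document}
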